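# How Often Must GoSafe Look? Worst-Case Bounds on Monitoring in Safe Robot Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** An untested policy can be tried safely if a supervisor watches the state and switches to a backup controller in time. GoSafe builds global policy search on this idea. Its analysis assumes continuous monitoring, and its successor GoSafeOpt samples periodically. We determine how many state checks are needed, in the worst case, to run a policy for time $T$ in $\ell$ dimensions. We assume exact measurements, $L$-Lipschitz dynamics of bounded speed, and a Lipschitz constraint function, all with known bounds. The run must be completed if the policy stays in the backup region with a margin. From a fixed initial state, certain safety costs $(1+o(1))\,\ell LT/\ln T$ checks. For $\ell\ge2$, resets lower the cost to $\Theta(T^{\ell/(\ell+1)})$, provided the backup region contains a suitable superlevel set of the constraint function. A fixed failure probability then lowers it to $\Theta(T^{(\ell-1)/\ell})$ for finite classes of constraint functions. The last upper bound extends to Gaussian kernels up to logarithmic factors.

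## I. Introduction

A robot that learns on hardware must eventually execute policies that nobody has verified. GoSafe, by Baumann, Marco, Turchetta, and Trimpe [1], makes this possible without a dynamics model. It first learns a region of states from which backup policies are safe. In its global stage, it then runs an unverified candidate and interrupts it at the border of that region.

This requires a supervisor's attention. The theory in [1] assumes that the state is watched continuously, and the sampling interval is left as a practical matter. GoSafeOpt [2] proves safety for a fixed sampling period, so a run of length $T$ takes order $T$ checks. When a check involves a remote computer, an external sensor, or a person, one would like supervision to fade as evidence accumulates. We ask how fast it can fade.

Two features of GoSafe decide the answer. First, it may reset the system to states of its choice, an ability that GoSafeOpt gives up. Second, it assumes that the smallest constraint value over an infinite trajectory is a Lipschitz function of the initial state. This function never decreases along trajectories. With resets, a supervisor can test for such a function and then look away for polynomially long periods. Without resets, the periods are only logarithmic.

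**Contributions.** We prove the matching worst-case upper and lower bounds in Table I. In the first case we also find the leading constant. The lower bounds hold for adaptive, randomized supervisors that know the state constraint and receive the entire past trajectory at each check. All systems used to prove them satisfy GoSafe's regularity assumptions with constants independent of $T$.

*Table I. Checks needed for a run of length $T$. Theorems 2 and 3 assume $\ell\ge2$ and the covering condition (3).*

| | Resets | Failure probability | Checks |
|---|---|---|---|
| Theorem 1 | no | $0\le\delta<1/2$ | $(1-2\delta+o(1))\,\ell LT/\ln T$ |
| Theorem 2 | yes | $\delta=0$ | $\Theta(T^{\ell/(\ell+1)})$ |
| Theorem 3 (finite class) | yes | $0<\delta<1/2$ | $\Theta(T^{(\ell-1)/\ell})$ |

**Related work.** Self-triggered monitors choose their next measurement using a given model [3]. Self-triggered controllers have also been learned with Gaussian processes [4]. Plaut et al. [5] show that a learner can avoid catastrophe with sublinearly many queries to a mentor, but their learner sees every input. Here, seeing the state is the cost. Liu et al. [6] prove minimax bounds for recovering a reachable set from independent samples, which involves neither intervention nor adaptive experiments. We know of no earlier sublinear upper bound, or matching lower bound, for the supervision problem of [1], [2].

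Our upper bounds adapt two established ideas. One is Lorenz's prediction from analogous past states [7]. The other is fitting a barrier certificate [8] to sampled transitions [9], [10]. The usual sampling argument finds one small ball on which a false certificate fails. We find a chain of disjoint balls, which saves one dimension in Theorem 3. The main work lies in the lower bounds.

## II. Problem Setting

Fix the parameters $a$ of a candidate policy. The closed loop is

$$\dot x=z(x,\pi(x;a))=:F(x),\qquad x\in\mathbb R^\ell,$$

with unknown $F$ and flow $\phi_t$. As in [1], $\|\cdot\|$ is the 1-norm, and a state is safe if $\bar g(x)\ge0$. The candidate's constraint function is

$$g(x)=\inf_{t\ge0}\bar g(\phi_t(x)),\qquad\text{so that}\qquad g(\phi_t(x))\ge g(x)\quad(t\ge0).\tag{1}$$

A *problem* consists of the following data, none of which depends on $T$:

- the constraint $\bar g$ and a nominal initial state $x_0$;
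- a compact *backup region* $U$, from each point of which a known backup policy is safe forever;
- a class $\mathcal G$ of $L_{\rm x}$-Lipschitz functions;
- positive numbers $L$, $v$, and $\epsilon$.

A candidate is *admissible* if $F$ is $L$-Lipschitz, $\|F\|\le v$, and $g\in\mathcal G$. In [1], $\mathcal G$ consists of the $L_{\rm x}$-Lipschitz functions in a ball of a reproducing kernel Hilbert space (RKHS). The speed bound corresponds to the bound on motion between samples in [2].

**Candidates that must be completed.** Let $c(x)=\operatorname{dist}(x,\mathbb R^\ell\setminus U)$ be the clearance, and put $r=\epsilon/L_{\rm x}$. An admissible candidate is *clear* if

$$c(\phi_t(x_0))\ge r\quad\text{for all }t\ge0.\tag{2}$$

This is the condition of [1, Cor. 1] with a margin. An admissible candidate is *covered* if

$$\{x:g(x)\ge g(x_0)-\epsilon\}\subseteq U.\tag{3}$$

By (1) and Lipschitz continuity, covered candidates are clear. Condition (3) holds, for instance, if $g(x_0)\ge\epsilon$ and a backup is available wherever the candidate is safe.

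**Supervisors.** An experiment is a sequence of *segments*. For each segment, the supervisor chooses a duration, lets the candidate run unobserved, and then checks the state exactly. It then either continues or ends the experiment by triggering a backup. Without resets, every experiment starts at $x_0$. With resets, the supervisor chooses the initial state. It *succeeds*, and stops, once a single experiment from $x_0$ has lasted at least $T$. Its cost $N$ is the number of segments over all experiments. Running a backup is free.

A possibly randomized supervisor is *$\delta$-correct* if, for every admissible candidate, the following holds with probability at least $1-\delta$: the constraint is never violated and, if the candidate is covered, the supervisor succeeds. Without resets, define

$$N_\delta^{\rm fix}(T)=\inf_{\delta\text{-correct supervisors}}\ \sup_{\text{covered }F}\ \mathbb E[N].$$

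Define $N^{\rm reset}_\delta(T)$ likewise with resets. All asymptotics are for $T\to\infty$, with the problem and $\delta$ fixed.

## III. Preliminaries

We use the following standard facts.

**Flows.** By Grönwall's inequality, $\phi_t$ is $e^{Lt}$-Lipschitz. Put $\tau=\min\{1/L,\ r/(4v)\}$. Then $\phi_\tau$ is $e$-Lipschitz, and the state moves at most $r/4$ in time $\tau$.

**Extension.** A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant [11].

**Packing and covering.** A subset of $U$ with pairwise distances above $h$ has $O(h^{-\ell})$ points as $h\to0$. By Vitali's lemma, every finite family of intervals, or of arcs on a circle, has a disjoint subfamily whose concentric triples cover the family's union.

**Entropy.** Let $\mathcal N(\eta)$ be the least number of cells into which $\mathcal G$ can be split so that functions in one cell differ by at most $\eta$ on $U$. For a subset of a Gaussian-kernel RKHS ball, $\ln\mathcal N(\eta)=O(\ln^{\ell+1}(1/\eta))$ [12].

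## IV. Safe Learning with Few Checks

We first describe two supervisors, then state their guarantees and the matching lower bounds.

### A. Supervision Framework

Both supervisors have an integer parameter $n$ and split the run from $x_0$ into blocks of length $n\tau$. Neither starts if $c(x_0)<r$, and neither uses $\bar g$. We write $\hat x$ for the state at the start of a block.

**Without resets.** The supervisor remembers states whose near future it has already seen. Let $h=(r/2)e^{-Ln\tau}$.

1. At any check, trigger the backup if the clearance is below $r$.
2. If a stored state lies within distance $h$ of $\hat x$, run the block as one segment.
3. Otherwise, run it as $n$ segments of length $\tau$, and store $\hat x$ if the block is completed.

**With resets.** The supervisor chooses a finite set $\mathcal P$ of probes in $K=\{x:c(x)\ge r/4\}$. From each $p\in\mathcal P$, it runs the candidate for time $\tau$, observes $\phi_\tau(p)$, and triggers the backup. These experiments stay in $U$.

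It then starts from $x_0$. A block is run as one segment if some $V\in\mathcal G$ satisfies

$$\{x:V(x)\ge V(\hat x)-\epsilon\}\subseteq U,\qquad V(\phi_\tau(p))\ge V(p)\quad\text{for all }p\in\mathcal P.\tag{4}$$

Otherwise, the backup is triggered. For a covered candidate, $V=g$ satisfies (4) at every block by (1) and (3), so the supervisor succeeds. The cost is at most

$$|\mathcal P|+\lceil T/(n\tau)\rceil.\tag{5}$$

### B. Theoretical Guarantees

We prove the upper bounds here. The appendix proves Lemma 1 and all lower bounds.

**Theorem 1.** *Let $0\le\delta<1/2$. For every problem,*

$$N^{\rm fix}_\delta(T)\le(1-2\delta+o(1))\,\frac{\ell LT}{\ln T}.$$

*This holds even if success is required for all clear candidates. For every $\ell\ge1$ and $L>0$, equality holds for some problem with $|\mathcal G|=2$.*

*Proof of the upper bound.* Each short segment starts with clearance at least $r$, so it keeps clearance at least $3r/4$. A long segment stays within $he^{Ln\tau}=r/2$ of a completed block of short segments. Hence the candidate never leaves $U$. A clear candidate is never interrupted.

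Stored states are more than $h$ apart, so $N\le\lceil T/(n\tau)\rceil+O(nh^{-\ell})$. Choose

$$n=\left\lfloor\frac{\ln T-3\ln\ln T}{\ell L\tau}\right\rfloor.$$

The first term is $(1+o(1))\ell LT/\ln T$, and the second is $O(T/\ln^2T)$.

For $\delta>0$, use this supervisor with probability $1-2\delta$. With probability $\delta$, do nothing, and with probability $\delta$, run one segment of length $T$. Doing nothing can fail only for clear candidates. The single segment can fail only for the others. ∎

With resets, safety rests on the following lemma. It shows that a quick escape from $U$ leaves evidence on a set that probes can find.

**Lemma 1.** *Let $F$ be admissible, and let $V\in\mathcal G$ satisfy the first condition in (4). Suppose that the trajectory from $\hat x$ leaves $U$ within time $n\tau$. Then*

$$B_V=\{x\in K:\ V(x)-V(\phi_\tau(x))\ge\epsilon/(8n)\}$$

*contains a closed ball of radius $r/(32n)$. Its volume is at least $\kappa r^\ell n^{1-\ell}$, where $\kappa>0$ depends only on $\ell$.*

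A grid of probes exploits the ball.

**Theorem 2.** *Let $\ell\ge2$. For every problem, $N_0^{\rm reset}(T)=O(T^{\ell/(\ell+1)})$. For some problem with $|\mathcal G|=2$, also $N_0^{\rm reset}(T)=\Omega(T^{\ell/(\ell+1)})$.*

*Proof of the upper bound.* Let $\mathcal P$ be a maximal subset of $K$ with pairwise distances above $r/(32n)$, so that $|\mathcal P|=O(n^\ell)$. If a block approved by $V$ left $U$, the ball in Lemma 1 would contain a probe. This contradicts (4). Now take $n=\lceil T^{1/(\ell+1)}\rceil$ in (5). ∎

Random probes exploit the volume.

**Theorem 3.** *Let $\ell\ge2$, $0<\delta<1/2$, and $H=\ln\big(\mathcal N(\epsilon/(32T))/\delta\big)$. For every problem with $H<\infty$,*

$$N_\delta^{\rm reset}(T)=O\big(T^{(\ell-1)/\ell}H^{1/\ell}+H\big).$$

*This is $O(T^{(\ell-1)/\ell})$ for finite $\mathcal G$, and $O(T^{(\ell-1)/\ell}\ln^{1+1/\ell}T)$ if $\mathcal G$ lies in a Gaussian-kernel RKHS ball. For some problem with $|\mathcal G|=2$, $N_\delta^{\rm reset}(T)=\Omega(T^{(\ell-1)/\ell})$.*

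*Proof of the upper bound.* Take $n=\lceil(T/H)^{1/\ell}\rceil$, which is at most $T$ for large $T$. Draw

$$\big\lceil\operatorname{vol}(K)\,\kappa^{-1}r^{-\ell}n^{\ell-1}H\big\rceil$$

independent uniform probes from $K$.

Fix an admissible $F$, and split $\mathcal G$ into the cells counted in $H$. In each cell where this is possible, choose a function $V'$ with $\operatorname{vol}(B_{V'})\ge\kappa r^\ell n^{1-\ell}$. Each chosen set $B_{V'}$ is missed with probability at most $e^{-H}$. With probability at least $1-\delta$, all of them therefore contain a probe.

On this event, suppose that a block approved by $V$ leaves $U$. By Lemma 1, the cell of $V$ has a chosen function $V'$. A probe $p\in B_{V'}$ gives

$$V(p)-V(\phi_\tau(p))\ge\frac{\epsilon}{8n}-\frac{2\epsilon}{32T}>0,$$

contradicting (4). The cost follows from (5). ∎

GoSafe keeps an unverified candidate inside $U$. For supervisors that obey this rule, the polynomial savings cannot be extended from covered candidates to clear ones.

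**Proposition 1.** *Let $\ell\ge2$ and $0\le\delta<1/2$. Count leaving $U$ under the candidate as a violation, and require success for all clear candidates. Then, for some problem, every $\delta$-correct supervisor with resets has expected cost $\Omega(T/\ln T)$ on some clear candidate.*

### C. Practical Implementation

**Finite rollouts.** The analysis in [1] treats a successful rollout as infinitely long, whereas an implementation stops at a finite time. Lemma 4 below gives an admissible candidate that imitates a covered one from $x_0$ until time $T$ and fails by time $T+O(\ln T)$. A finite rollout alone therefore does not justify ending supervision.

**Scope.** We count the supervisor's checks, not the feedback controller's sensor readings or the computation needed to test (4). The packing bounds grow exponentially with $\ell$, so the savings concern long runs in low dimension. We report no hardware experiments.

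## V. Conclusions

Under the stated assumptions, the monitoring rate in GoSafe's global stage can tend to zero. From a fixed initial state, the worst-case saving over periodic sampling is logarithmic, with a constant set by $\ell L$. For covered candidates, resets make the saving polynomial. Accepting a small risk improves the exponent further when the class of constraint functions is small.

For larger classes, including Matérn RKHS balls, our results leave a gap between the exponents $(\ell-1)/\ell$ and $\ell/(\ell+1)$ when $\delta>0$. Noisy state measurements also remain open.

## Appendix

Throughout, $T$ is sufficiently large. The letter $C$ denotes positive constants that depend only on $\ell$, and $(t)_+=\max\{t,0\}$.

### A. Proof of Lemma 1

Replace $V$ by $(V-V(\hat x))/L_{\rm x}$. Then $V$ is 1-Lipschitz, $V(\hat x)=0$, and $\{V\ge-r\}\subseteq U$. The threshold in $B_V$ becomes $r/(8n)$.

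Let $y_j=\phi_{j\tau}(\hat x)$. If $V(y_j)\ge-r/2$, then $c(y_j)\ge r/2$, and the next step stays in $U$. There is therefore a first $k\le n$ with $V(y_k)<-r/2$. For $j<k$, put $d_j=V(y_j)-V(y_{j+1})\le r/4$.

The intervals $[V(y_{j+1}),V(y_j)]$ with $d_j>0$ cover $[-r/2,0]$. Those with $d_j<r/(4n)$ have total length at most $r/4$. Hence the intervals

$$J_j=[V(y_j)-d_j,\ V(y_j)+d_j],\qquad d_j\ge r/(4n),$$

cover a set of length at least $r/4$. Vitali's lemma gives a disjoint subfamily with $\sum d_j\ge r/24$.

For each selected $j$, consider the closed ball of radius $d_j/8\ge r/(32n)$ around $y_j$. It lies in $K$. The function $V-V\circ\phi_\tau$ is 4-Lipschitz, so it is at least $d_j/2\ge r/(8n)$ on the ball. Thus the ball lies in $B_V$.

Since $V$ maps the ball into $J_j$, the selected balls are disjoint. Their total volume is a constant, depending only on $\ell$, times

$$\sum d_j^\ell\ge\Big(\frac r{4n}\Big)^{\ell-1}\frac r{24}.\qquad∎$$

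### B. Common Form of the Hard Problems

For Theorems 1–3, take $z(x,u)=uF(x)$, policies $\pi(x;a)=a\in\{0,1\}$, and reward $a$. The backup $a=0$ is a brake, and the candidate is $a=1$.

The constraint $\bar g$ is smooth and takes values in $[-1,1]$. It equals $1$ at $x_0$ and $-1$ outside a bounded open set $\mathcal O$. We set

$$U=\{\bar g\ge0\},\qquad\epsilon=1,\qquad\mathcal G=\{\bar g,\,-1\}.$$

We use two kinds of fields, both obeying the Lipschitz and speed bounds.

- A *reference field* $F$ conserves $\bar g$. It has $g=\bar g$, so it is admissible and covered.
- A *perturbed field* $\tilde F$ has no trajectory that stays in $\mathcal O$ forever. It has $g\equiv-1$, so it is admissible.

All fields vanish outside a fixed cube, which can serve as the bounded state space of [1]. On that cube, both functions in $\mathcal G$ are smooth and so have finite norm in every Matérn RKHS. Neither depends on $T$.

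We strengthen the supervisor in three ways. It knows $\bar g$. After each segment, it sees the whole path. It may also run segments of infinite duration and start another experiment afterward, which includes the idealized experiments of [1].

A *record* is a finite list of segments, given by initial states and durations, that ends in success without a violation under $F$. A record with $N$ segments has at most $2N$ endpoints. We say that $\tilde F$ *defeats* a record if, for some $j$, it equals $F$ along the first $j-1$ segments and causes a violation in segment $j$.

**Lemma 2.** *Under $F$, a $\delta$-correct supervisor produces a record with probability at least $1-\delta$. For each fixed admissible $\tilde F$, it produces a record defeated by $\tilde F$ with probability at most $\delta$.*

*Proof.* The first claim holds because $F$ is covered. For the second, run the supervisor under both fields with the same randomness. If the record is defeated at segment $j$, the observations before that segment agree by uniqueness of solutions. The supervisor therefore chooses the same segment under $\tilde F$ and violates the constraint. ∎

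### C. Lower Bound in Theorem 1

By rescaling time, we may take $L=1$. Let $v=2$, $x_0=0$, and $\mathcal O=(-3,3)^\ell$, with $\bar g=1$ on $[-2,2]^\ell$. Put

$$m=\lceil T^{1/\ell}\rceil,\qquad\omega=1/\ln T,\qquad\Lambda=16\ell\omega\le1/2.$$

We first build a trajectory that fills the cube layer by layer while keeping away from its own past.

**Lemma 3.** *There is a $\Lambda$-Lipschitz field $F$ that vanishes outside $(-2,2)^\ell$ and has last component $F_\ell\ge0$. For $t,t'\in[0,T+1]$, its trajectory from $0$ satisfies $x(t)\in[-1,1]^\ell$ and*

$$\|x(t)-x(t')\|\ge\frac1{2m}\min\{\omega|t-t'|,1\}.\tag{6}$$

*Proof.* The grid $\{0,\dots,m-1\}^\ell$ has a Hamiltonian path along which the last coordinate never decreases. It is built inductively by traversing successive layers in alternating directions. Let $P$ be its unit-speed parametrization.

Along one edge or two consecutive edges, the 1-norm distance equals the parameter distance. Disjoint grid edges are at least 1 apart. Hence $\|P(s)-P(s')\|\ge\min\{|s-s'|,1\}$.

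Let $Q(s)=4\int_s^{s+1/4}P$. We claim that

$$\|Q(s)-Q(s')\|\ge\tfrac12\min\{|s-s'|,1\}.$$

For $|s-s'|\ge1/2$, this follows from $\|Q-P\|\le1/8$. For smaller differences, the difference quotient of $Q$ averages $P'$ over at most two consecutive edges. Their directions are equal or orthogonal, so the average has 1-norm equal to 1.

Moreover, $Q'$ is 8-Lipschitz and $\|Q'\|\le1$. Consequently,

$$\|Q'(s)-Q'(s')\|\le16\|Q(s)-Q(s')\|.$$

Define $x(t)=(Q(\omega t)-Q(0))/m$ on $[0,T+1]$. The path is long enough because $m^\ell-1\ge T-1$. Set $F(x(t))=\dot x(t)$, and set $F=0$ outside $(-2,2)^\ell$. This assignment is $16\omega$-Lipschitz, since the two sets are at least 1 apart and $\|\dot x\|\le\omega$. Extend each component by [11], and replace the last one by its positive part. ∎

This field conserves $\bar g$ and satisfies $\|F\|\le2\Lambda\le1$, so it is a reference field. We next show that it can turn unsafe after any time $t$.

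**Lemma 4.** *For every $t\in[0,T]$, there is a perturbed field that equals $F$ on $\Gamma=x([0,t])$ and whose trajectory from $0$ leaves $\mathcal O$ by time $t+s_*$, where*

$$s_*=5+\frac{\ln(16m/\omega)}{1-\Lambda}=(1+o(1))\frac{\ln T}{\ell}.$$

*Proof.* Put $\lambda=1-\Lambda$ and

$$\psi(x)=\min\big\{1,\ \operatorname{dist}\big(x,\ \Gamma\cup(\mathbb R^\ell\setminus(-4,4)^\ell)\big)\big\},\qquad\tilde F=F+\lambda\psi\,e_\ell.$$

This field is 1-Lipschitz and has speed at most 2. On $\mathcal O$, we have $\psi=\min\{1,\operatorname{dist}(\cdot,\Gamma)\}$.

Suppose that some trajectory stays in $\mathcal O$ forever. Its last coordinate is nondecreasing, so it is constant on the trajectory's limit set, which is nonempty and invariant. Thus $\psi=0$ on that set, which must lie in $\Gamma$. But $\tilde F=F$ on $\Gamma$, and by (6) every $F$-trajectory leaves $\Gamma$. This contradiction shows that $\tilde F$ is a perturbed field.

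Let $\tilde x$ be its trajectory from $0$, which equals $x$ up to time $t$. Define

$$I(s)=\lambda\int_0^s\psi(\tilde x(t+s'))\,ds'.$$

For $s\le1$, Grönwall's inequality gives $\|\tilde x(t+s)-x(t+s)\|\le2I(1)$. By (6), $\psi(x(t+s))\ge\omega s/(2m)$. Integration yields

$$I(1)\ge\lambda\Big(\frac{\omega}{4m}-2I(1)\Big),\qquad\text{and hence}\qquad I(1)\ge\frac\omega{16m}.$$

Every point of $\Gamma$ has last coordinate at most $x_\ell(t)$, while $\tilde x_\ell(t+s)\ge x_\ell(t)+I(s)$. As long as $\tilde x$ stays in $\mathcal O$, we therefore have $I'\ge\lambda\min\{I,1\}$.

If it stayed there until $t+s_*$, then $I$ would reach 1 by time $s_*-4$ and 3 by time $s_*$. Since $x_\ell(t)\ge0$, the state would be outside $\mathcal O$, a contradiction. ∎

Now measure time from the start of each experiment. Consider a window $(t,t+s_*]\subseteq[0,T]$ and a record in which no segment ends in this window. The first segment that ends after $t$ spans the window, and all earlier segments lie in $x([0,t])$. The field of Lemma 4 defeats this record.

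By Lemma 2, some segment ends in the window with probability at least $1-2\delta$. Summing over disjoint windows gives

$$\mathbb E[N]\ge(1-2\delta)\lfloor T/s_*\rfloor=(1-2\delta+o(1))\frac{\ell T}{\ln T}.\qquad∎$$

### D. Lower Bound in Theorem 2

We use an angle $\vartheta$ and a cross-section coordinate $y=(\rho,\zeta)\in\mathbb R\times\mathbb R^{\ell-2}$, with

$$x=\big((3+\rho)\cos\vartheta,\ (3+\rho)\sin\vartheta,\ \zeta\big).$$

Write $|\cdot|$ for the Euclidean norm or the distance on the circle. Let $d=|\vartheta-\vartheta'|+|y-y'|$ be the metric on pairs $(\vartheta,y)$. Let $\Xi$ be the ball of radius $1/2$ in $\mathbb R^{\ell-2}$, which is a single point if $\ell=2$.

Take the solid torus $\mathcal O=\{|y|<1\}$. Let $\bar g$ depend only on $y$, and let $x_0$ be the point $\vartheta=0$, $y=0$.

Every field below is multiplied by a fixed smooth cutoff that equals 1 for $|y|\le1$ and 0 for $|y|\ge2$, and is then extended by zero. The resulting speeds and Lipschitz constants are bounded in terms of $\ell$ alone, and we take $L$ and $v$ to be such a bound.

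Put $\omega=2\pi/T$. The reference field is the slow rotation $\dot\vartheta=\omega$, $\dot y=0$. A successful experiment passes through every angle.

Fix a record with $N$ segments, and let $Z$ be its set of endpoints. We first find an angle near which endpoints are sparse at every scale.

**Lemma 5.** *There is an angle $\vartheta^*$ such that, for every $R>0$, at most $2NR$ points of $Z$ have angle at distance less than $R$ from $\vartheta^*$.*

*Proof.* Otherwise, every angle is the center of an open arc of some radius $R<1$ that contains the angles of more than $2NR$ endpoints. Compactness and Vitali's lemma give disjoint such arcs whose radii sum to at least $\pi/3>1$. Together they account for more than $2N$ endpoints, which is impossible. ∎

Put $\eta=1/(8N)$. By Lemma 5, no endpoint has angle at distance less than $4\eta$ from $\vartheta^*$.

Let segment $j$ be the first to pass through the angle $\vartheta^*$, and let $y^*$ be its cross-section coordinate. For $\xi\in\Xi$, define

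$$D_\xi(\sigma)=d\big((\vartheta^*,\,y^*+\sigma(1,\xi)),\ Z\big)\ge4\eta.$$

The next lemma finds an escape ray that keeps away from the data on average.

**Lemma 6.** *Some $\xi\in\Xi$ satisfies $\int_0^2d\sigma/D_\xi(\sigma)\le CN^{1/\ell}$.*

*Proof.* Draw $\xi$ uniformly from $\Xi$ and $\sigma$ uniformly from $[R,2R]$. The point $y^*+\sigma(1,\xi)$ has density at most $CR^{1-\ell}$ in $\mathbb R^{\ell-1}$.

By Lemma 5, the event $D_\xi(\sigma)<\beta$ requires this point to lie in one of at most $2N\beta$ balls of radius $\beta$. Its probability is therefore at most $(A\beta)^\ell$, where $A=(CNR^{1-\ell})^{1/\ell}$. Since $\ell\ge2$,

$$\mathbb E\frac1{D_\xi(\sigma)}\le\int_0^\infty\min\{1,(A/t)^\ell\}\,dt\le2A.$$

The expected integral over $[R,2R]$ is thus at most $2AR\le C(NR)^{1/\ell}$. Summing over $R=1,\frac12,\frac14,\dots$ proves the claim. ∎

**Lemma 7.** *There is $\kappa'>0$, depending only on $\ell$, such that every record with $N<\kappa'T^{\ell/(\ell+1)}$ is defeated by a perturbed field. The same field defeats all sufficiently close records with $N$ segments.*

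*Proof.* Let $\Gamma$ be the union of the first $j-1$ segments, and take $\xi$ from Lemma 6. Define $\tilde F$ by

$$\dot\vartheta=\omega,\qquad\dot y=\psi\cdot(1,\xi),\qquad\psi=\min\{1,(d(\cdot,\Gamma)-\eta)_+\},$$

with $\psi=1$ if $\Gamma$ is empty.

Each segment in $\Gamma$ is a circular arc that avoids the angle $\vartheta^*$. Its distance from any state with that angle is attained at an endpoint. For $|\vartheta-\vartheta^*|\le\eta$, it follows that

$$\psi(\vartheta,y)\ge\min\{1,\ d((\vartheta^*,y),Z)-2\eta\}\ge\min\{1,\ \tfrac12d((\vartheta^*,y),Z)\}\ge2\eta.\tag{7}$$

Thus $\rho$ never decreases and gains a fixed amount in each turn inside $\mathcal O$. Hence $\tilde F$ is a perturbed field.

Under $\tilde F$, the cross-section coordinate of segment $j$ moves along the ray $y^*+\sigma(1,\xi)$. While the state is in $\mathcal O$, we have $0\le\sigma<2$, and the angle is the same as under $F$. The segment lasts at least $4\eta/\omega$ after first reaching $\vartheta^*$. If the state remained in $\mathcal O$ through the first $\eta/\omega$ of this time, then (7) would give

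$$\frac T{16\pi N}=\frac\eta\omega\le\int_0^2\Big(1+\frac2{D_\xi(\sigma)}\Big)d\sigma\le CN^{1/\ell}.$$

This is false for small enough $\kappa'$, so the record is defeated.

The first $j-1$ segments have finite durations, and $\tilde F=F$ on a neighborhood of them. In segment $j$, the value $\bar g=-1$ is reached strictly before the end. By continuous dependence on initial states, nearby records are defeated too. ∎

Records with $N$ segments form a subset of the separable metrizable space $(\mathbb R^\ell\times(0,\infty])^N$. By Lemma 7 and the Lindelöf property, countably many perturbed fields defeat all records with $N<\kappa'T^{\ell/(\ell+1)}$.

For $\delta=0$, Lemma 2 shows that each of these fields defeats the supervisor's record with probability zero. Hence $N\ge\kappa'T^{\ell/(\ell+1)}$ almost surely. ∎

### E. Lower Bound in Theorem 3

We keep the problem of Appendix D and $\omega=2\pi/T$. Since the supervisor may now take risks, we choose the perturbation independently of its record. The reference field is

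$$\dot\vartheta=\nu(y):=\max\{\omega^2,\ \omega-|y|\},\qquad\dot y=0.$$

A successful experiment again passes through every angle.

The perturbation is a thin wall across the torus, thickened along a hidden escape ray. Put

$$b=\omega^{1/\ell},\qquad q=b^{\ell-1},\qquad\alpha=\frac{\ell-2}{\ell-1},\qquad\sigma=\rho+3\omega.$$

For large $T$, we have $8\omega\le q\le1$. Let $w(\sigma)=\min\{\sigma,b\sigma^\alpha\}$ for $\sigma>0$, and $w(\sigma)=0$ otherwise. This function is nondecreasing and 1-Lipschitz, and its two branches meet at $\sigma=q$.

Given an angle $\vartheta^*$ and $\xi\in\Xi$, write $\theta=\vartheta-\vartheta^*\in(-\pi,\pi]$. Define the wall's half-width

$$W(y)=4\omega+\big(w(\sigma)-|\zeta-\sigma\xi|\big)_+.$$

The field $\tilde F$ is

$$\dot\vartheta=\nu(y),\qquad\dot y=(W(y)-|\theta|)_+\cdot(1,\xi).$$

**Lemma 8.** *No trajectory of $\tilde F$ traverses $-2\omega\le\theta\le0$ inside $\mathcal O$. In particular, $\tilde F$ is a perturbed field.*

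*Proof.* In this range of angles, $\dot\rho\ge2\omega$. The angle gained there while the state stays in $\mathcal O$ is at most

$$\frac1{2\omega}\int_{-1}^1\big(\omega^2+(\omega-|\rho|)_+\big)\,d\rho=\frac{3\omega}2<2\omega.$$

Since $\dot\vartheta\ge\omega^2$ in $\mathcal O$, a trajectory staying there forever would have to traverse this range. ∎

Trajectories near the nominal orbit escape quickly.

**Lemma 9.** *A trajectory of $\tilde F$ that starts with $|y|<\omega$ and $\theta=-W(y)$ leaves $\mathcal O$ within time $s_*=C/b$.*

*Proof.* Initially, $\sigma=\sigma_0\in(2\omega,4\omega)$, so $\sigma_0\le q/2$ and

$$|\zeta-\sigma_0\xi|\le\omega+\sigma_0/2\le\sigma_0=w(\sigma_0).$$

The vector $\zeta-\sigma\xi$ is conserved, and $\sigma$ never decreases. Therefore $W$ exceeds its initial value by $w(\sigma)-\sigma_0$.

Until the exit, we have $\theta<0$ by Lemma 8, and $\theta$ grows at rate at least $\omega^2$. Hence

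$$\dot\sigma\ge w(\sigma)-\sigma_0+\omega^2t.$$

For $\sigma\ge q$, we have $w(\sigma)-\sigma_0\ge b\sigma^\alpha/2$. Since $\sigma<2$ in $\mathcal O$, the exit time is at most

$$1+\int_{\sigma_0}^q\frac{d\sigma}{\sigma-\sigma_0+\omega^2}+\int_q^2\frac{2\,d\sigma}{b\sigma^\alpha}\le1+\ln(1+\omega^{-2})+\frac{4(\ell-1)}b\le\frac Cb.\qquad∎$$

Let $E=\{(\vartheta,y)\in\mathcal O:\ |\theta|\le W(y)+\omega s_*\}$. Its angular width tends to zero as $T\to\infty$.

**Lemma 10.** *The field $\tilde F$ defeats every record with no endpoint in $E$. If $\vartheta^*$ and $\xi$ are independent and uniform, each fixed point of $\mathcal O$ lies in $E$ with probability at most $Cq$.*

*Proof.* Consider the first segment that meets $E$ under $F$. It exists because the record passes through every angle. The two fields agree along all earlier segments.

This segment has constant $y$ and no endpoint in $E$, so it crosses $E$ completely. Under $\tilde F$, it is unchanged until $\theta=-W(y)$. Its remaining duration is then at least $(2W(y)+\omega s_*)/\nu(y)$. There are two cases.

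- If $|y|<\omega$, this duration is at least $s_*$. Lemma 9 gives a violation.
- If $|y|\ge\omega$, it is at least $2W(y)/\omega^2$. A perturbed trajectory staying in $\mathcal O$ would reach $\theta=0$ within this time, contrary to Lemma 8.

For the second claim, the probability equals $(\mathbb E_\xi W(y)+\omega s_*)/\pi$. If $\sigma\le0$, then $W(y)=4\omega$. Otherwise,

$$\mathbb E_\xi W(y)-4\omega\le w(\sigma)\Pr\big[|\zeta-\sigma\xi|<w(\sigma)\big]\le w(\sigma)\Big(\frac{2w(\sigma)}\sigma\Big)^{\ell-2}\le2^{\ell-2}q.$$

The last step uses $w(\sigma)^{\ell-1}\le q\,\sigma^{\ell-2}$. Finally, $4\omega\le q$ and $\omega s_*=Cq$. ∎

Run a $\delta$-correct supervisor under $F$, and draw $(\vartheta^*,\xi)$ independently. By Lemma 10 and a union bound over endpoints, a defeated record occurs with probability at least $1-\delta-2Cq\,\mathbb E[N]$. By Lemma 2, this probability is at most $\delta$. Therefore

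$$\mathbb E[N]\ge\frac{1-2\delta}{2Cq}=\Omega\big(T^{(\ell-1)/\ell}\big).\qquad∎$$

### F. Proof of Proposition 1

Use the coordinates and cutoff of Appendix D, now with $\bar g\equiv1$, $\mathcal G=\{1\}$, and $U=\{|y|\le1/2\}$. Let $F$ be

$$\dot\vartheta=\omega=2\pi/T,\qquad\dot\rho=\rho,\qquad\dot\zeta=0.$$

It is clear for a small fixed $r$. Lemma 2 holds with the same proof when leaving $U$ counts as a violation.

Fix $\vartheta^*$, and obtain an admissible $\tilde F$ by adding $(\omega-|\vartheta-\vartheta^*|)_+$ to $\dot\rho$. Consider the angular window that starts at $\vartheta^*-\omega$ and has length $\omega(2+\ln(2/\omega))$. If a record has no endpoint in the window, the first segment that meets the window crosses it.

Suppose that this segment also stays in $U$ under $\tilde F$. The difference between the two values of $\rho$ is at least $\omega$ two time units after entering the window. It then grows at exponential rate 1, so it is at least 2 at the end of the window. This is impossible inside $U$, so the record is defeated.

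Each such window therefore contains an endpoint with probability at least $1-2\delta$. The circle holds $(1+o(1))T/\ln T$ disjoint windows, and thus

$$2\,\mathbb E[N]\ge(1-2\delta+o(1))\,\frac{T}{\ln T}.\qquad∎$$
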